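# Streaming partial-transpose moments as an average of Hadamard tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a partially transposed state detect mixed-state entanglement. Huang, Wang, Yuan and Zhang showed that all such moments of an $n$-qubit state through order $K$ can be estimated to additive error $\varepsilon$ with $2n+1$ active qubits and $O(K\log K/\varepsilon^2)$ copies. Their proof derives a recursion for an operator on the storage register and solves it in components. Here we give a direct proof that never computes the contents of that register. A product of ancilla outcomes pairs each control string with its complement, and every such pair is a Hadamard test of a full cycle on one subsystem and the inverse cycle on the other. The mean of the product is therefore an average of terms that all equal the desired moment. This recovers the theorem with the same circuit and the same constants.

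## 1 Introduction

A bipartite state $\rho$ is entangled whenever its partial transpose $\rho^{T_B}$ has a negative eigenvalue [1]. In that case $\rho^{T_B}$ is not a state, so its spectrum must be probed through copies of $\rho$. The partial-transpose (PT) moments

$$
p_j=\operatorname{Tr}\big[(\rho^{T_B})^j\big],\qquad j\ge 2, \tag{1}
$$

can be measured in this way, and they give a hierarchy of entanglement criteria [2,3].

A single moment, ordinary or partially transposed, is the mean of a Hadamard test of a permutation of $j$ copies [4,5]. For ordinary moments, qubit resets make the circuit width independent of $j$ [6], and one data set can serve all orders [7,8]. Huang, Wang, Yuan and Zhang [9] obtained both savings for PT moments. Their circuit passes fresh copies by a storage register and records one sign per incoming copy. The product of the first $j-1$ signs has mean $p_j$.

This last identity carries the difficulty of their main theorem. Its proof [9, Supplementary Note 2] starts from the Kraus operators of one layer and forms a parity-weighted storage operator. An induction over measurement histories relates this operator to the estimator. Three matrix-element calculations and a second induction then identify it with $((\rho^{T_B})^j)^{T_B}$.

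We evaluate the mean in one step, by conditioning on the computational-basis values of the ancillas instead of on their outcomes. If a control string applies permutations $g$ to subsystem $A$ and $h$ to subsystem $B$, the complementary string applies $h$ to $A$ and $g$ to $B$. Their interference measures

$$
(h\otimes g)^{-1}(g\otimes h)=h^{-1}g\otimes(h^{-1}g)^{-1}. \tag{2}
$$

In the streaming circuit $h^{-1}g$ is always a full cycle, so this operator has expectation $p_j$. The Kraus operators, the storage recursion, its solution and both inductions are no longer needed.

The circuit, the estimator and the final concentration step are those of ref. [9]. The closest precedent for our analysis is the observation that successive swap measurements along a chain measure an average of full cycles [10,11]. Gray et al. [11] also wrote a recursion for the partial transpose of that average. Their proposed measurement visits the copies of $A$ and $B$ in opposite orders, so it is not a streaming scheme. Quek, Kaur and Wilde [12] read a Hadamard test from the parity of several control qubits prepared in a GHZ state, and the fact we use about products of transpositions is classical [13]. Our contribution is the pairing in Eq. (2), which reduces the streaming circuit to these familiar ingredients.

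## 2 Results

### 2.1 Every full cycle represents the same moment

A permutation $\pi$ of $j$ registers acts by moving the contents of register $k$ to register $\pi(k)$. Products of permutations are read from right to left, as products of operators are. We write $g\otimes h$ for the unitary that permutes the $A$ parts of the registers by $g$ and the $B$ parts by $h$. For every $j$-cycle $\pi$,

$$
\operatorname{Tr}\big[(\pi\otimes\pi^{-1})\,\rho^{\otimes j}\big]=p_j. \tag{3}
$$

This identity is standard [5,11], and Section 4.2 recalls its proof. It holds whatever the order in which $\pi$ visits the registers, so a circuit need not select any particular cycle.

### 2.2 The circuit

An *exchange test* acts on two $n$-qubit registers and an ancilla prepared in $|+\rangle$. It swaps the two $A$ parts if the ancilla is $|1\rangle$ and the two $B$ parts if the ancilla is $|0\rangle$. It then measures the Pauli operator $X$ on the ancilla and returns a sign.

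A depth-$K$ execution [9] loads $\rho$ into a storage register and performs $K-1$ layers. Layer $\ell$ loads a fresh copy into a second register, applies an exchange test to the two registers and records its sign $x_\ell$. The second register and the ancilla are then reset.

### 2.3 Outcome products are averages of Hadamard tests

**Lemma 1 (Mean of an outcome product).** *For every state $\rho$ and every $j=2,\dots,K$,*

$$
\mathbb E[x_1x_2\cdots x_{j-1}]=p_j. \tag{4}
$$

This is the unbiasedness statement of ref. [9]. Section 4.3 proves it by writing the left side as an average of $2^{j-1}$ instances of Eq. (3).

### 2.4 Memory and number of copies

Averaging the products over independent executions gives the main theorem of ref. [9].

**Theorem 1 (Simultaneous PT-moment estimation).** *Let $K\ge2$ be an integer and let $\varepsilon>0$. Given copies of an unknown $n$-qubit bipartite state $\rho$, a sequential protocol with at most $2n+1$ active qubits and $M=O(\log K/\varepsilon^2)$ independent depth-$K$ executions returns estimates $\widehat p_2,\dots,\widehat p_K$ satisfying*

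$$
\Pr\Big[\max_{2\le j\le K}|\widehat p_j-p_j|\le\varepsilon\Big]\ge\frac23. \tag{5}
$$

*It consumes $KM=O(K\log K/\varepsilon^2)$ copies, and $M=\lceil2\varepsilon^{-2}\ln(6K)\rceil$ suffices.*

Sections 4.2–4.4 contain the complete proof.

### 2.5 All orders from two parallel rounds

The proof of Lemma 1 also applies to other arrangements of the tests. The following consequence, which Theorem 1 does not use, keeps all copies in memory and makes the number of rounds independent of $K$.

**Proposition 1 (Two-round estimator).** *Place $K$ copies of $\rho$ in registers $1,\dots,K$. Apply exchange tests to the pairs $(i,i+1)$, first for all even $i$ and then for all odd $i$, and call the outcomes $y_i$. For $2\le j\le K$, an unbiased estimator of $p_j$ is $y_1\cdots y_{j-1}$ if $j$ is odd or $j=K$, and $y_2\cdots y_j$ otherwise.*

The two-round layout resembles that of ref. [12], which estimates one multivariate trace with entangled control qubits. Here the controls start in a product state, and one record serves every order.

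## 3 Discussion

Partial transposition requires opposite cycles on $A$ and $B$, although a stream delivers both subsystems in the same order. Equation (2) shows where the reversal comes from. Exchanging the two branches of a Hadamard test inverts the operator being tested, and the exchange test presents the branches to $A$ and $B$ with their roles exchanged. The resulting cycle depends on the control string, but its expectation does not. For this reason the ancillas can be prepared independently and measured one at a time.

The recursion of ref. [9] also determines the parity-weighted operator left in storage. Our argument computes only the mean of the outcome product, which is all that Theorem 1 requires. The $\Omega(K/\varepsilon^2)$ lower bounds of ref. [9] are separate results, and we do not address them or the remaining factor of $\log K$.

## 4 Methods

### 4.1 Model and resources

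We use the model of ref. [9]. The protocol receives independent copies of $\rho$ on request and may measure and reset qubits during the circuit. The $n$ qubits are divided between $A$ and $B$ in any fixed way. Active memory is the largest number of qubits held at once, excluding any workspace used to prepare the input. A depth-$K$ execution holds two registers and one ancilla, hence $2n+1$ qubits, and consumes $K$ copies.

### 4.2 The cycle identity

For any matrix $R$ and any $j$-cycle $\pi$ acting on whole registers,

$$
\operatorname{Tr}\big[\pi R^{\otimes j}\big]=\sum_{i_1,\dots,i_j}\ \prod_{k=1}^{j}R_{i_{\pi(k)},\,i_k}=\operatorname{Tr}\big[R^j\big], \tag{6}
$$

because the indices form a single closed chain. The trace of a product of two operators is unchanged when both are partially transposed, and the transpose of a permutation matrix is its inverse. Transposing all the $B$ parts therefore gives

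$$
\operatorname{Tr}\big[(\pi\otimes\pi^{-1})\,\rho^{\otimes j}\big]
=\operatorname{Tr}\big[(\pi\otimes\pi)\,(\rho^{T_B})^{\otimes j}\big].
$$

Since $\pi\otimes\pi$ permutes whole registers, Eq. (6) with $R=\rho^{T_B}$ proves Eq. (3).

### 4.3 Complementary control strings

*Proof of Lemma 1.* Put $m=j-1$. Later layers cannot affect $x_1,\dots,x_m$, so we stop after layer $m$. The outcome distribution is unchanged if, instead of resetting, we give each layer its own incoming register and ancilla and measure all ancillas at the end. Label the storage register $0$ and the incoming registers $1,\dots,m$. The registers start in $\rho^{\otimes j}$ and the ancillas in $2^{-m/2}\sum_{b\in\{0,1\}^m}|b\rangle$.

Layer $\ell$ applies the transposition $(0\;\ell)$ to $A$ if $b_\ell=1$ and to $B$ if $b_\ell=0$. Writing $\bar b$ for the bitwise complement of $b$, the unitary controlled by $|b\rangle$ is thus

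$$
U_b=g_b\otimes g_{\bar b},\qquad g_b=(0\;m)^{b_m}\cdots(0\;1)^{b_1}. \tag{7}
$$

The product $x_1\cdots x_m$ is the measured value of $X^{\otimes m}$, which sends $|b\rangle$ to $|\bar b\rangle$. Hence, with $\pi_b=g_{\bar b}^{-1}g_b$,

$$
\mathbb E[x_1\cdots x_m]
=2^{-m}\sum_b\operatorname{Tr}\big[U_{\bar b}^\dagger U_b\,\rho^{\otimes j}\big]
=2^{-m}\sum_b\operatorname{Tr}\big[(\pi_b\otimes\pi_b^{-1})\,\rho^{\otimes j}\big], \tag{8}
$$

where the second equality is Eq. (2).

Each transposition $(0\;\ell)$ occurs in exactly one of $g_b$ and $g_{\bar b}$. So for some ordering $\ell_1,\dots,\ell_m$ of $1,\dots,m$,

$$
\pi_b=(0\;\ell_m)\cdots(0\;\ell_1)=(0\;\ell_1\;\ell_2\;\cdots\;\ell_m). \tag{9}
$$

This is a $j$-cycle. By Eq. (3), each of the $2^m$ traces in Eq. (8) equals $p_j$. ∎

### 4.4 Concentration

*Proof of Theorem 1.* Let $\widehat p_j$ be the average of $x_1\cdots x_{j-1}$ over $M=\lceil2\varepsilon^{-2}\ln(6K)\rceil$ independent executions. Hoeffding's inequality [14] states that an average of $M$ independent variables in $[-1,1]$ differs from its mean by more than $\varepsilon$ with probability at most $2e^{-M\varepsilon^2/2}$. By Lemma 1 and a union bound,

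$$
\Pr\Big[\max_{2\le j\le K}|\widehat p_j-p_j|>\varepsilon\Big]\le2(K-1)e^{-M\varepsilon^2/2}<\frac13. \tag{10}
$$

For $\varepsilon<1$ we have $M=O(\log K/\varepsilon^2)$, and Section 4.1 gives the qubit and copy counts. For $\varepsilon\ge1$ no executions are needed: Lemma 1 implies $|p_j|\le1$, so the estimates $\widehat p_j=0$ suffice. ∎

### 4.5 Parallel tests

*Proof of Proposition 1.* The estimator of $p_j$ uses the $j-1$ tests inside an interval of $j$ registers. Any test that crosses the boundary of this interval has odd $i$ and so belongs to the second round. Tests in one round act on disjoint registers. The unused second-round tests can therefore be postponed until the estimator has been recorded, and then dropped. The unused first-round tests act entirely outside the interval and can be dropped as well.

Equations (7) and (8) apply to the remaining tests, with the transpositions of the tested pairs, in time order, replacing $(0\;1),\dots,(0\;m)$. Each $\pi_b$ is now a product of all edge transpositions of a path, each taken once, in some order. Such a product is a $j$-cycle [13]. Indeed, each successive edge joins two components of the graph formed by the earlier edges, and its transposition merges the cycles on those two components. Equation (3) again makes every trace equal to $p_j$. ∎
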